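# Global Subset Selection for Rank-Deficient Analytic Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection treats a rank-deficient nonlinear least squares problem by fitting $k$ of the $N$ parameters and fixing the rest at nominal values. We justify this practice globally for models that are holomorphic and bounded by one on a complex neighborhood, of fixed width, of the real unit ball. If the Jacobians have rank at most $k$, then the $k$-dimensional volume of the set of outputs is bounded independently of the numbers of parameters and data. Consequently, for fixed $k$, a list of $\mathcal O((N/\sigma^2)^k)$ nominal points reproduces exactly every output at which the $k$th singular value is at least $\sigma$. Models that are merely smooth can require exponentially many. We deduce a global convergence result for Levenberg–Marquardt iterations with multiple starts and small residuals. If only the numerical rank is $k$, we show, without a gap assumption, that the outputs have metric entropy $\mathcal O(k\log(1/r))$ at resolutions $r$ above a dimension-free threshold.

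**Key words.** nonlinear least squares, subset selection, Levenberg–Marquardt algorithm, numerical rank, metric entropy

**AMS subject classifications.** 65K10, 65H10, 65F20, 41A46, 32A10

## 1. Introduction

Our aim is to show that, for an analytic model whose Jacobians have rank at most $k$, fixing all but $k$ parameters loses no well-conditioned fit anywhere in the parameter domain. One must try several nominal values, but for fixed $k$ their number is only polynomial in the number of parameters. The reason is geometric: the set of outputs has bounded $k$-dimensional volume, however many parameters there are.

The question comes from the work of Ipsen, Kelley, and Pope [9] on models with nonlinearly dependent parameters. They recommend selecting $k$ columns of the Jacobian once, at the initial iterate, and freezing the other parameters. They analyze the accuracy of the resulting steps and the convergence of the Levenberg–Marquardt method near the solution manifold. This leaves open whether the reduced problem can fit the data at all when no good initial iterate is known.

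### 1.1. The problem

Let $Q$ be the closed unit ball of $\mathbb R^N$, let $F:Q\to\mathbb R^M$ be a model with Jacobian $J$, and let $y$ be the data. We consider
$$\min_p\|R(p)\|,\qquad R(p)=F(p)-y, \tag{1.1}$$
in the Euclidean norm. Subset selection at a nominal point $p_0$ replaces $F$ by the *submodel* $x\mapsto F(p_0+Wx)$, where $W$ consists of $k$ columns of the identity. The plane $p_0+Wx$ may miss the curved set of solutions. A grid of nominal points would repair this, but its size is exponential in $N$.

The convergence theorems for rank-deficient problems in [1, 2, 9, 14] require a start near a solution. Global methods based on random subspaces are available when $F$ depends on $k$ *linear* combinations of the parameters [5]. They do not cover the nonlinear dependence considered in [9].

The standard bounds for the image of a map of low rank come from Yomdin's quantitative Sard theorem [12, 13]. They require low rank only on a subset, but their constants grow exponentially with $N$. Lerario, Rizzi, and Tiberio [10] make this growth explicit, and offset it in infinite dimensions when the parameter set has exponentially decaying widths. The covering bounds of Zhang and Kileel [15] for polynomial images also grow with the number of variables. For polynomial maps of exact rank $k$, Bézout's theorem bounds the degree of the image independently of $N$. Carando, D'Andrea, Torres, and Turco [4] do the same for its linear span in the homogeneous case. Both bounds grow with the degree of the map. We know of no earlier bound on the volume for analytic maps that is independent of $N$ and $M$.

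### 1.2. Overview

All positive results assume that $F$ is holomorphic and bounded by one within distance $h$ of $Q$ in $\mathbb C^N$.

In section 2 the rank is at most $k$. We prove that $F(Q)$ has volume at most $(Ck)^{k/2}$, where $C$ depends only on $h$ (Theorem 2.2). It follows that $(Ck^2N/\sigma^2)^k$ submodels reproduce all outputs $F(p)$ with $\sigma_k(J(p))\ge\sigma$ (Theorem 2.4). The list of submodels does not depend on the data or on a tolerance. We do not construct it deterministically. However, random nominal points serve in its place when the noise is small and they have the same distribution as the true parameter (Corollary 2.6).

In section 3 we assume only that $\sigma_{k+1}(J)$ is small, and we bound the covering numbers of $F(Q)$ above a threshold resolution (Theorem 3.3). The examples in section 4 show that analyticity, a power of $N$, and the threshold are all needed. Our constants are not optimized, and they are large when $h$ is small.

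## 2. Subset selection when the rank is exact

After stating the assumptions in section 2.1, we bound the number of sheets of $F(Q)$ in section 2.2 and its volume in section 2.3. We apply the volume bound to subset selection in section 2.4 and to the iteration in section 2.5.

### 2.1. Assumptions

*Assumption 2.1.* There is $h>0$ such that $F$ extends holomorphically to
$$\Omega=\{p\in\mathbb C^N:\operatorname{dist}(p,Q)<h\},$$
and $\|F\|\le1$ on $\Omega$.

The bound fixes the units of the data. Throughout, $k\ge1$, and $C$ and $\theta$ are positive constants that depend only on $h$ unless we say otherwise. They may change from line to line. We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure, $\omega_k$ for the volume of the unit ball in $\mathbb R^k$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros.

By Cauchy's estimates there is $\gamma\ge\max\{1,2/h\}$, depending only on $h$, that bounds both the norm and the Lipschitz constant of $J$ within distance $h/2$ of $Q$.

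We will examine $F$ along one segment at a time, which keeps $N$ out of the estimates. Let $\varphi$ map the unit disk conformally onto $\{\zeta:\operatorname{dist}(\zeta,[0,1])<h/2\}$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry $\varphi$ is real on the real axis. Set
$$c=\varphi^{-1}(1)\in(0,1).$$
The Schwarz lemma gives $|\varphi(t)|\le(1+h/2)|t|$, and also $c\le2/h$ when $h>2$. Given a base point $z\in Q$, define for $p\in Q$ and $|t|<1$
$$\Gamma_p(t)=F\bigl(z+\varphi(t)(p-z)\bigr)-F(z)=\sum_{j\ge1}\Gamma_{p,j}t^j.$$
The coefficients are real and continuous in $p$, and
$$\Gamma_p(c)=F(p)-F(z),\qquad \|\Gamma_p(t)\|\le2,\qquad \sum_j\|\Gamma_{p,j}\|^2\le4. \tag{2.1}$$

For the rest of section 2 we add the following condition.

*Assumption 2.2.* The rank of $J(p)$ is at most $k$ for all $p\in Q$.

By the identity theorem the same then holds on $\Omega$.

### 2.2. The outputs have few sheets

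Suppose that $J(z)$ has rank $k$. By the rank theorem, $F-F(z)=G\circ\xi$ near $z$, for real analytic germs $G:(\mathbb R^k,0)\to(\mathbb R^M,0)$ and $\xi:(\mathbb R^N,z)\to(\mathbb R^k,0)$. Thus all the curves $\Gamma_p$ start out on one $k$-dimensional manifold.

The next lemma turns this local fact into a global count. The device of an auxiliary polynomial that vanishes to high order is Siegel's [11]. We combine it with the inequality of Brudnyi and Ganzburg [3]: if $\mathcal K\subset\mathbb R^k$ is a convex body, $E\subset\mathcal K$ has positive measure, and $a$ is a real polynomial of degree at most $D$, then
$$\sup_{\mathcal K}|a|\le\left(\frac{4k\operatorname{vol}\mathcal K}{\operatorname{vol}E}\right)^D\sup_E|a|. \tag{2.2}$$

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $J(z)$ have rank $k$. For a real $k\times M$ matrix $X$ and $b>0$, set*
$$\mathcal Y_X=\Bigl\{\Gamma_p(c):p\in Q,\ \sum_j\|X\Gamma_{p,j}\|^2\le b^2\Bigr\}.$$
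*Let $n_X(x)$ be the number of points $v\in\mathcal Y_X$ with $Xv=x$. Then*
$$\int_{\mathbb R^k}n_X(x)\,dx\le C^k\,k!\,\omega_kb^k.$$

*Proof.* By scaling $X$ we may take $b=1$. Put $\beta=(1-c)^{-1/2}$, and let $\mathcal K$ be the ball of radius $\beta$ in $\mathbb R^k$. For the points $p$ that define $\mathcal Y_X$, the Cauchy–Schwarz inequality gives
$$\|X\Gamma_p(t)\|\le\beta\qquad\text{for }|t|\le\sqrt c.$$
In particular, $n_X$ vanishes outside $\mathcal K$. We will prove that for each integer $m\ge1$,
$$\operatorname{vol}\{n_X>m\}\le12k\,c^{m^{1/k}/2}\operatorname{vol}\mathcal K. \tag{2.3}$$

For a unit vector $w\in\mathbb R^M$ and $\delta>0$, let $E(w,\delta)$ be the compact set of those $x$ for which there are $m+1$ points $v\in\mathcal Y_X$ with $Xv=x$ whose values $w^Tv$ are pairwise at least $\delta$ apart. Almost every $w$ separates a given finite set. By Fubini's theorem there is therefore a $w$ with
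$$\operatorname{vol}\{n_X>m\}=\lim_{\delta\to0}\operatorname{vol}E(w,\delta).$$
Fix this $w$ and a $\delta$ for which $E=E(w,\delta)$ has positive measure. If there is no such $\delta$, then (2.3) is trivial.

Let $D\ge1$ and $d=\lfloor m^{1/k}D\rfloor$. The real polynomials
$$A(x,s)=\sum_{i=0}^ma_i(x)s^i,\qquad\deg a_i\le D,$$
form a space of dimension $(m+1)\binom{D+k}k>\binom{d+k}k$. Hence there is a nonzero $A$ for which the Taylor series of $A(XG,w^TG)$ has no terms of degree at most $d$. Normalize it so that $\max_i\sup_{\mathcal K}|a_i|=1$.

Then $|a_i|\le3^D$ on the complex ball of radius $\beta$. To see this, let $x'$ and $x''$ be the real and imaginary parts of a point of that ball. The trigonometric polynomial $a_i(x'\cos\zeta/\sqrt2+x''\sin\zeta)$ is bounded by one for real $\zeta$, and hence by $e^{D|\operatorname{Im}\zeta|}$ for complex $\zeta$. Evaluate it at the purely imaginary $\zeta$ with $\operatorname{Im}\zeta=\log(1+\sqrt2)$.

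For each $p$ that defines $\mathcal Y_X$, the function $A(X\Gamma_p(t),w^T\Gamma_p(t))$ is thus bounded by $2^{m+1}3^D$ for $|t|\le\sqrt c$. It vanishes to order at least $d+1$ at zero, because $\Gamma_p$ factors through $G$ there. The Schwarz lemma at $t=c$ gives
$$|A(Xv,w^Tv)|\le2^{m+1}\bigl(3c^{m^{1/k}/2}\bigr)^D,\qquad v\in\mathcal Y_X.$$
For $x\in E$ this bounds $A(x,\cdot)$ at $m+1$ points of $[-2,2]$ that are $\delta$ apart. By Lagrange interpolation,
$$\max_i\sup_E|a_i|\le C_{m,\delta}\bigl(3c^{m^{1/k}/2}\bigr)^D,$$
where $C_{m,\delta}$ does not depend on $D$. Insert this into (2.2), take $D$th roots, and let $D\to\infty$ and then $\delta\to0$. This proves (2.3).

Finally, $\int n_X=\sum_{m\ge0}\operatorname{vol}\{n_X>m\}$, and
$$\sum_{m\ge1}c^{m^{1/k}/2}\le\int_0^\infty c^{s^{1/k}/2}\,ds=k!\left(\frac2{\log(1/c)}\right)^k.\qquad\square$$

### 2.3. The outputs have bounded volume

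Averaging Lemma 2.1 over Gaussian matrices gives a bound in which neither $N$ nor $M$ appears.

**Theorem 2.2.** *If Assumptions 2.1 and 2.2 hold, then*
$$\mathcal H^k(F(Q))\le(Ck)^{k/2}.$$

*Proof.* For a smooth map, the image of the set where the rank is less than $k$ has $\mathcal H^k$ measure zero [6, Theorem 3.4.3]. We may therefore assume that some $J(z)$ has rank $k$, and consider only
$$\mathcal Y=\{F(p)-F(z):p\in Q,\ \operatorname{rank}J(p)=k\}.$$
By the rank theorem, $\mathcal Y$ is a countable disjoint union of Borel subsets of $k$-dimensional manifolds. Let the columns of $T_v$ be an orthonormal basis of the tangent space at $v$. The area formula gives
$$\int_{\mathcal Y}\mathbf 1_{\mathcal Y_X}(v)\,|\det XT_v|\,d\mathcal H^k(v)\le\int n_X(x)\,dx. \tag{2.4}$$
Let $X$ have independent standard normal entries, and take $b^2=8(k+1)$. The set of pairs $(X,v)$ with $v\in\mathcal Y_X$ is closed, so we may average (2.4) over $X$.

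Fix $v=\Gamma_p(c)\in\mathcal Y$. The matrix $Y=XT_v$ is a $k\times k$ standard Gaussian matrix. Its absolute determinant is a product of independent chi variables with $1,\dots,k$ degrees of freedom, so
$$\mathbb E|\det Y|=k!\,\omega_k(2\pi)^{-k/2}.$$
Let $\mathbb E'$ denote expectation after reweighting by $|\det Y|/\mathbb E|\det Y|$. The weight is homogeneous of degree $k$, so $\mathbb E'\|Y\|_F^2=k^2+k$. It is also orthogonally invariant, so $\mathbb E'\,Y^TY=(k+1)I$. The matrix $X(I-T_vT_v^T)$ remains Gaussian and independent of $Y$. Hence $\mathbb E'\|Xu\|^2\le(k+1)\|u\|^2$ for every $u$, and (2.1) yields
$$\mathbb E'\sum_j\|X\Gamma_{p,j}\|^2\le4(k+1)=b^2/2.$$
By Markov's inequality,
$$\mathbb E\bigl[\mathbf 1_{\mathcal Y_X}(v)\,|\det XT_v|\bigr]\ge\tfrac12\,k!\,\omega_k(2\pi)^{-k/2}.$$
Together with (2.4) and Lemma 2.1 this gives $\mathcal H^k(\mathcal Y)\le2(2\pi)^{k/2}C^kb^k$. $\square$

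The theorem needs no lower bound on any singular value. It also does not assume that $F$ factors globally through $\mathbb R^k$.

### 2.4. Few nominal values suffice

For $0<\sigma\le1$ let
$$Q_\sigma=\{p\in Q:\sigma_k(J(p))\ge\sigma\}.$$
For $\kappa\ge1$, call an $N\times k$ matrix $W$ with orthonormal columns *$\kappa$-admissible at $q$* if
$$\sigma_k(J(q)W)\ge\sigma_k(J(q))/\kappa.$$
The strong rank revealing QR algorithm [8], in the exact version used in [9], selects columns of the identity that are admissible with $\kappa^2=1+k(N-k)$. The leading right singular vectors are admissible with $\kappa=1$.

The next lemma says that all admissible submodels at a point trace out the same sheet, and that overlapping sheets continue one another.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold. Let $q\in Q_\sigma$, let the columns of $U$ be an orthonormal basis of the range of $J(q)$, and put $r_0=\sigma^2/(4\gamma)$. There is an analytic, $2$-Lipschitz map $H_q$ on $\{\eta\in\mathbb R^k:\|\eta\|<r_0\}$ with*
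$$H_q(0)=F(q),\qquad U^T(H_q(\eta)-F(q))=\eta,$$
*and with the following properties. Write $S_q(r)=\{H_q(\eta):\|\eta\|<r\}$.*

1. *Let $W$ be $\kappa$-admissible at $q$, $s=\sigma/\kappa$, and $\|\eta\|<s^2/(4\gamma)$. Exactly one $x$ with $\|x\|\le s/(2\gamma)$ solves $U^T(F(q+Wx)-F(q))=\eta$. It satisfies $\|x\|\le2\|\eta\|/s$ and $F(q+Wx)=H_q(\eta)$.*
2. *Let $q'\in Q_\sigma$ and $r\le r_0$. If $S_{q'}(r)$ lies in the open ball of radius $r_0$ about $F(q)$ and meets $S_q(r_0)$ in a set of positive $\mathcal H^k$ measure, then $S_{q'}(r)\subset S_q(r_0)$.*

*Proof.* Put $g(x)=U^T(F(q+Wx)-F(q))$. Then $\sigma_k(g'(0))\ge s$, and $\|g'(x)-g'(0)\|\le s/2$ for $\|x\|\le s/(2\gamma)$. On that ball,
$$\sigma_k(g'(x))\ge s/2,\qquad\|g(x)-g(x')\|\ge(s/2)\|x-x'\|. \tag{2.5}$$
The map $x\mapsto x-g'(0)^{-1}(g(x)-\eta)$ is a contraction of the ball of radius $2\|\eta\|/s$ into itself. So $g(x)=\eta$ has a solution $x(\eta)$, which is analytic in $\eta$. Set $H(\eta)=F(q+Wx(\eta))$. Since $(I-UU^T)J(q)=0$,
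$$\|H'(\eta)-U\|\le\gamma\|x(\eta)\|\cdot2/s\le1.$$
Define $H_q$ by using the right singular vectors for $W$. By the rank theorem, $F$ maps a neighborhood of $q$ into a single graph over the range of $U$. Thus the germ of $H$ at zero does not depend on $W$, and the identity theorem gives part 1.

For part 2, the analytic function
$$\eta\mapsto H_{q'}(\eta)-H_q\bigl(U^T(H_{q'}(\eta)-F(q))\bigr),\qquad\|\eta\|<r,$$
vanishes on a set of positive measure, and hence identically. $\square$

We now come to the main result on subset selection.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. Let $0<\sigma\le1$ and $\kappa\ge1$, and put $s=\sigma/\kappa$ and $r=s^2/(160\gamma)$. Then $Q_\sigma$ is a union of closed sets $Z_1,\dots,Z_n$, where*
$$n\le\left(\frac{Ck\kappa^2}{\sigma^2}\right)^k, \tag{2.6}$$
*with the following property. If $p_0$ and $p$ belong to the same $Z_i$ and $W$ is $\kappa$-admissible at $p_0$, then $\|F(p)-F(p_0)\|\le8r$ and*
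$$F(p)=F(p_0+Wx)\qquad\text{for some }\|x\|\le s/(10\gamma).$$

*Proof.* Say that two sheets *overlap* if their intersection has positive $\mathcal H^k$ measure. Each sheet $S_q(r)$ has measure at least $\omega_kr^k$ and lies in $F((1+h/2)Q)$. Theorem 2.2 applies to this larger ball after rescaling, with $h/(2+h)$ in place of $h$. Since $\omega_k\ge(2/\sqrt k)^k$, a family of pairwise nonoverlapping sheets $S_q(r)$ has at most $(Ck/r)^k$ members.

Choose a maximal family $S_{q_1}(r),\dots,S_{q_n}(r)$. Let $Z_i^0$ consist of those $p\in Q_\sigma$ for which $S_p(r)$ overlaps $S_{q_i}(r)$. By maximality these sets cover $Q_\sigma$, and (2.6) holds.

Let $p_0,p\in Z_i^0$. Each $S_q(r)$ lies within distance $2r$ of $F(q)$. Hence $\|F(p)-F(p_0)\|\le8r$, and both $S_{q_i}(r)$ and $S_p(r)$ lie within distance $10r<r_0$ of $F(p_0)$. Part 2 of Lemma 2.3 gives $S_{q_i}(r)\subset S_{p_0}(r_0)$. Therefore $S_p(r)$ overlaps $S_{p_0}(r_0)$, and a second application gives $F(p)\in S_{p_0}(r_0)$. So
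$$\|F(p)-F(p_0)\|\le8r,\qquad F(p)=F(p_0+v) \tag{2.7}$$
for some $v$ in the range of $J(p_0)^T$ with $\|v\|\le\sigma/(2\gamma)$.

That range varies continuously on $Q_\sigma$, so (2.7) persists on the closure $Z_i$ of $Z_i^0$. By part 1 of Lemma 2.3 with $\kappa=1$, (2.7) implies $F(p)=H_{p_0}(\eta)$ with $\|\eta\|\le8r<s^2/(4\gamma)$. Part 1 for the given $W$ now supplies $x$ with $\|x\|\le16r/s=s/(10\gamma)$. $\square$

Pick any nominal point $p_i\in Z_i$ and any admissible $W_i$ at $p_i$. Then for *every* data vector $y$, whatever the size of the residual,
$$\min_{i\le n}\ \min_{\|x\|\le s/(10\gamma)}\|R(p_i+W_ix)\|\le\min_{p\in Q_\sigma}\|R(p)\|. \tag{2.8}$$
The points on the left may lie slightly outside $Q$. With subset selection the number of submodels is at most $(Ck^2N/\sigma^2)^k$. If linear combinations of parameters are allowed, it is at most $(Ck/\sigma^2)^k$, independently of $N$.

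### 2.5. The iterates converge

When the residual is small, the Levenberg–Marquardt method solves the relevant reduced problem from its nominal point. With $R_0(x)=R(p_0+Wx)$ and $A_j=R_0'(x_j)$, the iteration is
$$x_0=0,\qquad x_{j+1}=x_j-(\nu_jI+A_j^TA_j)^{-1}A_j^TR_0(x_j). \tag{2.9}$$
The error recursion below is the standard one; compare [9, section 2]. The difference is that $p_0$ may be far from $p^*$.

**Theorem 2.5.** *In the setting of Theorem 2.4, let $p_0$ and $p^*$ belong to the same $Z_i$, let $W$ be $\kappa$-admissible at $p_0$, and let $\|R(p^*)\|\le r$. If $0\le\nu_j\le s^2/4$, then (2.9) converges to a point $\hat x$ with*
$$\|R(p_0+W\hat x)\|\le\|R(p^*)\|,\qquad\|x_{j+1}-\hat x\|\le\tfrac23\|x_j-\hat x\|.$$

*Proof.* Put $a=s/2$, so that $r=a^2/(40\gamma)$. Let $\hat x$ minimize $\|R_0\|$ over $\|x\|\le a/\gamma$. Theorem 2.4 gives $\|R_0(\hat x)\|\le\|R(p^*)\|\le r$ and $\|R_0(0)\|\le9r$. By (2.5), $\|\hat x\|\le10r/a=a/(4\gamma)$. So $\hat x$ is an interior point, and $R_0'(\hat x)^TR_0(\hat x)=0$.

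Let $e_j=x_j-\hat x$, and suppose that $\|e_j\|\le a/(4\gamma)$, as is true for $j=0$. Then $\sigma_k(A_j)\ge a$ and
$$R_0(x_j)=R_0(\hat x)+A_je_j+\Delta,\qquad\|\Delta\|\le\gamma\|e_j\|^2/2.$$
Therefore
$$e_{j+1}=(\nu_jI+A_j^TA_j)^{-1}\bigl[\nu_je_j-A_j^T\Delta-(A_j-R_0'(\hat x))^TR_0(\hat x)\bigr],$$
and
$$\|e_{j+1}\|\le\left(\frac{\nu_j}{\nu_j+a^2}+\frac{\gamma\|e_j\|}{2a}+\frac{\gamma r}{a^2}\right)\|e_j\|\le\left(\frac12+\frac18+\frac1{40}\right)\|e_j\|.\qquad\square$$

Thus, if the minimum on the right of (2.8) is at most $r$, one of $n$ runs attains or improves on it. Random starts remove the need to know the sets $Z_i$.

**Corollary 2.6.** *In the setting of Theorem 2.4, draw $p^*$ and $K$ nominal points independently from any probability measure $\mu$ on $Q$. Choose a $\kappa$-admissible matrix at each nominal point. With probability at least*
$$\mu(Q_\sigma)-n/K,$$
*the following holds for every $y$ with $\|y-F(p^*)\|\le r$. At least one of the $K$ iterations (2.9), run with $0\le\nu_j\le s^2/4$, converges q-linearly to a point whose residual norm is at most $\|y-F(p^*)\|$.*

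*Proof.* Make the sets $Z_i$ disjoint, and let $\mu_i$ be their masses. The probability that $p^*$ falls in one that contains no nominal point is $\sum_i\mu_i(1-\mu_i)^K\le n/K$. Apply Theorem 2.5. $\square$

## 3. Covering the outputs when the rank is numerical

We now replace Assumption 2.2 by a weaker condition that allows the singular values to decay without a gap.

*Assumption 3.1.* For some $0<\epsilon\le e^{-2}$, we have $\sigma_{k+1}(J(p))\le\epsilon$ for all $p\in Q$.

Write $L=\log(1/\epsilon)$. The set $F(Q)$ may now have dimension $N$, so we measure it by covering numbers. In section 3.1 we find a substitute for the germ $G$. In section 3.2 we count the endpoints of curves that follow a germ to high order. Section 3.3 combines the two.

### 3.1. A base point of maximal volume

We apply the maximal volume principle [7, 8] to the base point and the rank, as well as to the directions. The resulting radius does not involve $\sigma_k$.

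**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold. There are $z\in Q$, $0\le\ell\le k$, an $M\times\ell$ matrix $U$ with orthonormal columns, a real analytic germ $G:(\mathbb R^\ell,0)\to(\mathbb R^M,0)$, and a number $\tau$ with*
$$\frac1{Ck^{3/2}L}\le\tau\le\frac c2,$$
*such that the following holds. For every $p\in Q$, the germ $G(U^T\Gamma_p(t))$ continues holomorphically to $|t|<\tau$ and differs from $\Gamma_p(t)$ there by at most $\epsilon$.*

*Proof.* Let $v_j(p)=\epsilon^{-j}\prod_{i\le j}\sigma_i(J(p))$, with $v_0=1$. The product is the norm of the $j$th exterior power of $J$, so $\log v_j$ is plurisubharmonic. For $j\le k+1$ it is at most $\Lambda=(k+1)\log(\gamma/\epsilon)$ within distance $h/2$ of $Q$.

Choose $(z,\ell)$ to maximize $\log v_j(p)-4\Lambda p^Tp$ over $p\in Q$ and $0\le j\le k$. The maximum $m_*$ is nonnegative, so $\|z\|\le1/2$ and $v_\ell(z)\ge1$. Since $v_{k+1}\le v_k$ on $Q$, the functions
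$$w_j(p)=\log v_j(p)-4\Lambda\operatorname{Re}(p^Tp)-m_*,\qquad j\le k+1,$$
are nonpositive on $Q$.

Let $a=\min\{1,h\}/4$. For real $x$ with $\|x-z\|\le a$ and a real unit vector $e$, the function $w_j(x+\zeta e)$ is subharmonic for $|\zeta|\le a$. It is at most $2\Lambda$ there, and it is nonpositive on the real diameter. In the upper half disk, the arc has harmonic measure $(4/\pi)\arctan(\eta/a)\le2\eta/a$ at the point $i\eta$. Hence $w_j(x+i\eta e)\le4\Lambda\eta/a$. With $\rho=a/(10\Lambda)$ it follows that
$$v_j(p)\le2v_\ell(z)\qquad\text{for }p\in\mathbb C^N,\ \|p-z\|\le\rho,\ j\le k+1. \tag{3.1}$$
Put $\rho_1=\rho/(30\sqrt k)$ and $\tau=\min\{c/2,\rho_1/(2+h)\}$. Then $\|\varphi(t)(p-z)\|<\rho_1$ for $p\in Q$ and $|t|<\tau$. If $\ell=0$, then (3.1) gives $\|J\|\le2\epsilon$, and $G=0$ will do.

Otherwise let $U$ and $V$ hold the leading $\ell$ left and right singular vectors of $J(z)$, and set
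$$A=U^TJV,\qquad P=A^{-1}U^TJ,\qquad\Delta=\det A(z)=\epsilon^\ell v_\ell(z).$$
By (3.1), $|\det A|\le2\Delta$ on the ball of radius $\rho$. The Schwarz lemma then gives $|\det A|\ge\Delta/2$ on the ball of radius $\rho/6$. On the smaller ball, Cramer's rule and (3.1) bound each entry of $Pw$ by $4$ for unit vectors $w$. Moreover,
$$u^T(J-JVP)w=\frac{\det\bigl([U\ \ u]^TJ[V\ \ w]\bigr)}{\det A}.$$
Using (3.1) with $j=\ell+1$, we obtain
$$\|P\|\le4\sqrt k,\qquad\|J-JVP\|\le4\epsilon,\qquad U^T(J-JVP)=0.$$

For complex $p$ with $\|p-z\|<\rho_1$, solve
$$x'(s)=P(q(s))(p-z),\qquad x(0)=0,\qquad q(s)=z+(1-s)(p-z)+Vx(s).$$
The path $q$ stays within distance $5\sqrt k\,\|p-z\|<\rho/6$ of $z$ for $0\le s\le1$. Thus $\xi(p)=x(1)$ exists and is holomorphic in $p$, with $\xi(z)=0$. Since $\frac d{ds}F(q(s))=-(J-JVP)(p-z)$,
$$U^TF(p)=U^TF(z+V\xi(p)),\qquad\|F(p)-F(z+V\xi(p))\|\le\epsilon.$$
Finally let $F_0(x)=F(z+Vx)-F(z)$ and $G=F_0\circ(U^TF_0)^{-1}$. Near $z$ we have $G(U^T(F(p)-F(z)))=F_0(\xi(p))$, and the right side is the required continuation. $\square$

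### 3.2. Curves that follow a germ have few endpoints

Let $G:(\mathbb R^\ell,0)\to(\mathbb R^m,0)$ be any real analytic germ, and let $d\ge1$. For $u=(u_1,\dots,u_d)\in(\mathbb R^\ell)^d$, let $g_j(u)$ be the coefficient of $t^j$ in $G(u_1t+\dots+u_dt^d)$. Define
$$\Phi(u)=\sum_{j=1}^dc^jg_j(u).$$

We count the cubes of a random grid that meet the image of $\Phi$, in the manner of Vitushkin and Yomdin [12, 13]. The ordinary Bézout bound would cost a factor $(2d)^{\ell d}$. The essential point is that $g_j$ is homogeneous of degree $j$ when $u_i$ is given weight $i$. This reduces the cost to $4^{\ell d}$.

We use the weighted Bézout bound: a square polynomial system has at most (product of the weighted degrees)/(product of the weights) nondegenerate solutions. To derive it, translate the variables so that no such solution has a zero coordinate. Then replace each variable of weight $w$ by the $w$th power of a new variable, and apply the ordinary bound.

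**Lemma 3.2.** *For $b>0$, the image under $\Phi$ of*
$$\mathcal U=\Bigl\{u:\|u\|^2+\sum_{j\le d}\|g_j(u)\|^2\le b^2\Bigr\}$$
*can be covered by at most $(4/c)^{\ell d}(1+2d)^me^{4\pi b^2}$ axis-parallel cubes of side $c^d$.*

*Proof.* We may assume $\ell\ge1$. Put $s=c^d$ and
$$\psi(u)=\|u-a\|^2+\sum_{j\le d}\|g_j(u)\|^2,$$
where $\|a\|\le b$. Then $\psi\le4b^2$ on $\mathcal U$. For $I=\{\nu_1,\dots,\nu_i\}\subset\{1,\dots,m\}$, consider the equations
$$\nabla\psi(u)=\sum_{\nu\in I}\lambda_\nu\nabla\Phi_\nu(u). \tag{3.2}$$
By Sard's theorem we can choose $a$ so that, for every $I$, these equations have independent differentials at each solution $(u,\lambda)$. The solutions then form an $i$-dimensional manifold. Let $\mathcal W_I$ be the part of it where $\psi\le4b^2$.

Shift the grid of side $s$ uniformly at random. Almost surely, for every nonempty $I$, the grid points in $\mathbb R^I$ are regular values of $\Phi_I=(\Phi_\nu)_{\nu\in I}$. For each closed cube that meets $\Phi(\mathcal U)$, minimize the coercive function $\psi$ over the preimage of the cube. Let $I$ be the set of coordinates whose constraints are active. With its Lagrange multipliers, the minimizer is a point of $\mathcal W_I$ at which $\Phi_I$ is a grid point. Each such point serves at most $2^i$ cubes. By the area formula, the expected number of cubes is at most
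$$\sum_I2^is^{-i}\int_{\mathcal W_I}|d\Phi_{\nu_1}\wedge\dots\wedge d\Phi_{\nu_i}|, \tag{3.3}$$
where for empty $I$ the integral is the number of points.

To bound the integrand, write $u(t)=\sum u_jt^j$ and differentiate with respect to $u$:
$$\sum_{j\le d}t^j\,dg_j=G'(u(t))\,du(t)\pmod{t^{d+1}}.$$
The components on the right are combinations of just $\ell$ one-forms, so any $\ell+1$ of them have zero wedge product. For $i>\ell$, the wedge product of $i$ components on the left is therefore divisible by $t^{(i-\ell)(d+1)}$. Expand this product, discard the lower powers of $t$, and set $t=c$. For every $i$ this gives
$$|d\Phi_{\nu_1}\wedge\dots\wedge d\Phi_{\nu_i}|\le s^{\max\{i-\ell,0\}}\sum_{j_1,\dots,j_i\le d}|dg_{j_1,\nu_1}\wedge\dots\wedge dg_{j_i,\nu_i}|. \tag{3.4}$$

The map $(g_{j_1,\nu_1},\dots,g_{j_i,\nu_i})$ sends $\mathcal W_I$ into a ball of radius $2b$. This ball has volume at most $e^{4\pi b^2}$, because $\int e^{-\pi\|x\|^2}dx=1$. A regular preimage of a point is a nondegenerate solution of (3.2) together with $i$ equations of weighted degree at most $d$. Give each $\lambda_\nu$ weight $d$. The $\ell$ equations in (3.2) that belong to $u_j$ have weighted degree at most $2d-j$. So the number of regular preimages is at most
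$$\prod_{j=1}^d\left(\frac{2d-j}j\right)^\ell=\binom{2d-1}d^\ell\le4^{\ell d}.$$
By the area formula, each of the $d^i$ summands in (3.4) has integral at most $4^{\ell d}e^{4\pi b^2}$. Thus (3.3) is at most
$$s^{-\ell}\,4^{\ell d}\,e^{4\pi b^2}\sum_i\binom mi(2d)^i,$$
which is the asserted bound. $\square$

### 3.3. The numerical rank controls the entropy

Define
$$\alpha_h=1+\frac{\log4}{\log(1/c)}.$$
Then $\alpha_h\le2$ for $h\ge8$, and $\alpha_h\to1$ as $h\to\infty$. An exponent of similar form occurs in [10], where it comes from a compactness assumption on the parameter set.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold, and let $\alpha>\alpha_h$. There are $C,\theta>0$, depending only on $h$ and $\alpha$, such that $F(Q)$ can be covered by at most $(C/r)^{\alpha k}$ balls of radius $r$ whenever*
$$C\,\epsilon^{\theta/\log(kL)}\le r\le1. \tag{3.5}$$

*Proof.* Take $z,U,G,\tau$ from Lemma 3.1, and let $d\ge1$ satisfy $\epsilon\le\tau^d$. For $p\in Q$ put $u(p)=(U^T\Gamma_{p,j})_{j\le d}$. Cauchy's estimate gives $\|g_j(u(p))-\Gamma_{p,j}\|\le\tau^{d-j}$. From (2.1) and $\tau\le c/2$ we get
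$$\|u(p)\|^2\le4,\qquad\sum_{j\le d}\|g_j(u(p))\|^2\le16,\qquad\|\Gamma_p(c)-\Phi(u(p))\|\le\frac{2c^d}{1-c}. \tag{3.6}$$

We remove $M$ by a random projection. Let $m=qk$, with an integer $q$ to be chosen, and let $b^2=4+64m$. For an absolute constant $C_1$, the bound of Lemma 3.2 is at most
$$n_0=(4/c)^{kd}(C_1d)^m.$$
Put $r_d=C_2\,d\,c^d(4/c)^{d/q}$, where $C_2=\max\{24C_1,8/(1-c)\}$. We claim that an $r_d$-separated subset of $F(Q)$ has at most $2n_0$ points.

If not, choose $n$ such points $F(p_i)$ with $2n_0<n\le3n_0$. By (3.6) the vectors $y_i=\Phi(u(p_i))$ are $r_d/2$-separated. Let $X$ be an $m\times M$ standard Gaussian matrix. Call $i$ *good* if
$$\sum_{j\le d}\|Xg_j(u(p_i))\|^2\le64m\quad\text{and}\quad\|X(y_i-y_{i'})\|_\infty>c^d\ \text{ for all }i'\ne i.$$
The first condition fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $n(2c^d/r_d)^m\le1/4$. So for some $X$ more than $n_0$ indices are good. For the germ $XG$, their vectors $u(p_i)$ lie in $\mathcal U$, and no two of their images $Xy_i$ share a cube of side $c^d$. This contradicts Lemma 3.2 and proves the claim.

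Since $4/c=c^{-\alpha_h}$, we can fix $q$ so large that $c_2=c(4/c)^{2/q}$ satisfies $c_2<1$ and $4/c<c_2^{-\alpha}$. Then, with constants depending on $h$ and $\alpha$,
$$r_d\le C_3c_2^d,\qquad2n_0\le(Cc_2^{-d})^{\alpha k}.$$
Given $r\le1$, take the least $d\ge1$ with $C_3c_2^d\le r$. Then $c_2^{-d}\le C/r$. Because $\log(1/\tau)\le C\log(kL)$, condition (3.5) with suitable constants ensures $\epsilon\le\tau^d$. A maximal $r$-separated set supplies the centers of the cover. $\square$

At the resolutions (3.5), the cost of random search and the statistical error of the global least squares fit are therefore governed by $k$.

**Corollary 3.4.** *Let the assumptions of Theorem 3.3 hold, and let $r$ satisfy (3.5).*

1. *Draw $p^*,p_1,\dots,p_K$ independently from any probability measure on $Q$. Then $\min_i\|F(p_i)-F(p^*)\|\le2r$ with probability at least $1-(C/r)^{\alpha k}/K$.*
2. *Let $p^*\in Q$ and $y=F(p^*)+\eta g$, where $g$ is a standard Gaussian vector and $\eta=r\sqrt M$. If $\hat p$ minimizes (1.1) over $Q$, then*
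$$\mathbb E\|F(\hat p)-F(p^*)\|^2\le C\eta^2k\log(C/r).$$

*Proof.* Part 1 follows by the argument of Corollary 2.6. For part 2 put $\Delta=F(\hat p)-F(p^*)$. Optimality gives $\|\Delta\|^2\le2\eta g^T\Delta$. Let $Z$ be the largest value of $|g^Te|$, where $e$ ranges over the unit vectors that point from $F(p^*)$ to the centers of the cover. Then
$$g^T\Delta\le Z\|\Delta\|+2r\|g\|,\qquad\text{so}\qquad\|\Delta\|^2\le4\eta^2Z^2+8\eta r\|g\|.$$
The Gaussian tail bound gives $\mathbb EZ^2\le Ck\log(C/r)$, and $\mathbb E\|g\|\le\sqrt M$. $\square$

## 4. Examples

We close with three examples that mark the limits of the results.

### 4.1. Smooth models: Exponentially many nominal values

Choose exponentially many (in $N$) unit vectors $v_j\in\mathbb R^N$ with $v_i^Tv_j\le0.1$ for $i\ne j$. Random vectors have this property with positive probability. Choose equally many pairwise nonparallel unit vectors $y_j\in\mathbb R^2$. Let $g$ and $\chi$ be smooth, with $g=0$ on $(-\infty,0.9]$, $g(1)=g'(1)=1$, $\chi=1$ on $[0,1]$, and $\chi=0$ on $[1.21,\infty)$. Set
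$$F(p)=\chi(\|p\|^2)\sum_jg(v_j^Tp)\,y_j.$$

Since $\|v_i+v_j\|\le\sqrt{2.2}$, the supports of the summands are at least $0.16$ apart. Hence $J$ has rank at most one, and the derivatives of $F$ of each order are bounded independently of $N$. Moreover $F(v_j)=y_j$ and $\sigma_1(J(v_j))=1$.

The value $y_j$ is attained only on the $j$th support, and a line meets at most $14$ supports. So exponentially many one-parameter submodels are needed, and $F(Q)$ has exponentially large length. Theorems 2.2 and 2.4 both fail without analyticity.

### 4.2. Linear models: A power of $N$ is needed

Split the parameters into $k$ blocks of size $N/k$. Let $F_i(p)$ be the sum over block $i$, divided by $(1+h)\sqrt{N/k}$. Then $F(Q)$ is a ball in $\mathbb R^k$, and $\sigma_k(J)=1/(1+h)$.

A submodel that varies $k$ parameters over $\|x\|\le1$ covers at most a fraction $(k/N)^{k/2}$ of this ball. At least $(N/k)^{k/2}$ such submodels are needed. The exponent of $N$ that Theorem 2.4 gives for subset selection is therefore optimal within a factor of two.

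### 4.3. Numerical rank: The resolution is limited

Let $M=N$ and $F_j(p)=(p_j/(1+h))^d$. On $Q$, the $(k+1)$st largest $|p_j|$ is at most $(k+1)^{-1/2}$. Hence Assumptions 2.1 and 3.1 hold with $\epsilon=(k+1)^{-d/4}$ once $d$ is large in terms of $h$.

The images of the $N$ coordinate vectors are $\sqrt2(1+h)^{-d}$ apart. So at least $N$ balls are needed at the resolution
$$r=\tfrac12\,\epsilon^{4\log(1+h)/\log(k+1)},$$
and $N$ is arbitrary. When $k\ge L$, the exponent in (3.5) is thus optimal up to a constant factor. We do not know whether the factor $L$ in (3.5) can be removed for fixed $k$, or whether $\alpha_h$ can be replaced by one.
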